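# The Cost of Fusing Hub Networks across Classes: Sharp Thresholds and an Optimal Penalty for Dense Random Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended joint hub graphical lasso (EDOHA) is meant to separate common hubs from class-specific hubs in $K$ Gaussian networks. Its new ingredient is a fused lasso penalty on hub edges. We ask how this penalty affects the sample size needed to assign a hub to the right classes, with $K$ fixed, $n$ samples per class and $p\gg n$ standardized features.

Consider one dense hub with Gaussian edge weights, equally strong in $m<K$ classes, and no other edges. We prove that no deterministic choice of the five tuning parameters improves on separate fits by more than a factor $\sqrt2$ in the sample size for exact recovery. This constant is best possible. When the elementwise hub penalty is zero, we find the exact threshold as a function of the fusion weight. Separate fits need order $\sqrt{p\log p}$ samples, whereas a fusion weight of order $\sqrt n$ causes failure for every $n=o(p)$.

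We then give a convex penalty that attains the information-theoretic threshold, including its constant, for any fixed number of dense Gaussian hubs in otherwise empty networks. For a hub with identical edges in $m$ classes, it saves a factor $m$.

## Author summary

Networks from related conditions are estimated jointly in the hope that each benefits from the others. A hub with many weak edges can be detected long before its edges can. In a model of such hubs, we show that comparing conditions edge by edge mostly compares noise. It helps little and can erase the distinction between common and class-specific hubs. Comparing whole interaction profiles is optimal in this model.

## Introduction

A gene or microbe that is a hub in some conditions but not in others is a natural candidate for explaining how the conditions differ. Danaher et al. [1] fuse several Gaussian networks edge by edge. Mohan et al. [2] and Tan et al. [3] introduce penalties that select nodes, and Deng et al. [4] estimate one hub network shared by all classes. EDOHA, proposed by Xu, Jiang and Jiang [5], gives each class its own hub network and fuses these networks with a weight $\lambda_5$. Its theory covers computation and tuning ranges, but not whether the reported classes of a hub are correct.

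Existing guarantees for hubs address other questions. McGillivray et al. [6] treat one network with edge weights bounded away from zero and $n\gg p$. Sánchez Gómez et al. [7] detect hubs through diverging eigenvalues, and a recent spectral method targets hubs common to all classes [8]. Banerjee et al. [9] bound the estimation error for graph Laplacians with common hubs.

The closest analogue of our question is due to Negahban and Wainwright [10], who determine when block regularization helps or hurts two sparse regressions. Related work on multitask regression includes [11–13]. There the coefficients are sparse, whereas a dense hub in a precision matrix with bounded spectrum has typical edges of size $p^{-1/2}$. Detection of such signals at the scale $n\approx\sqrt p$ is familiar from regression testing [14].

Our objective is to determine whether fusing edges that cannot be seen individually helps to decide in which classes a node is a hub. To our knowledge, this has not been asked before. We analyze the penalized log-determinant estimator itself.

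## Materials and methods

### The general formulation

Fix $K\ge2$ and let $p\to\infty$. Each class has $n$ independent centered Gaussian observations, and $X_i^{(k)}\in\mathbb R^n$ collects feature $i$ in class $k$. Put $u_i^{(k)}=X_i^{(k)}/\|X_i^{(k)}\|$. The sample correlations are $R^{(k)}_{ij}=\langle u_i^{(k)},u_j^{(k)}\rangle$.

Given $p\times p$ matrices $V^{(1)},\dots,V^{(K)}$, let $V_j$ be the $(p-1)\times K$ matrix of their $j$th columns, with the diagonal entries omitted. Such a matrix $v$ has columns $v^{(k)}$ and rows $v_i$. Applied to standardized data, EDOHA minimizes

$$
n\sum_k\big[\operatorname{tr}(R^{(k)}\Theta^{(k)})-\log\det\Theta^{(k)}\big]+\lambda_1\sum_k\|Z^{(k)}\|_{1,\rm off}+\lambda_2\sum_{k<l}\|Z^{(k)}-Z^{(l)}\|_{1,\rm off}+2\sqrt n\sum_j\Omega(V_j) \tag{1}
$$

over $\Theta^{(k)}=Z^{(k)}+V^{(k)}+V^{(k)T}\succ0$. Here

$$
\Omega(v)=a\sum_k\|v^{(k)}\|_1+L\sum_k\|v^{(k)}\|_2+\gamma\sum_{k<l}\|v^{(k)}-v^{(l)}\|_1,\qquad (a,L,\gamma)=\frac{(\lambda_3,\lambda_4,\lambda_5)}{2\sqrt n}. \tag{2}
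$$

Node $j$ is reported as a hub in class $k$ if $V_j^{(k)}\ne0$. It is reported as *class-specific* if this holds in some classes but not in all.

### A model of dense random hubs

Place a fixed number of hubs at uniformly random nodes, and call their set $H$. Each hub has a fixed nonzero positive semidefinite $K\times K$ matrix $B_h$. For $i\notin H$, let

$$
X_i^{(k)}=\sum_{h\in H}b_{ih}^{(k)}X_h^{(k)}+G_i^{(k)},\qquad (b_{ih}^{(1)},\dots,b_{ih}^{(K)})\sim N(0,B_h/p). \tag{3}
$$

The vectors $X_h^{(k)},G_i^{(k)}\sim N(0,I_n)$ and the vectors $b_{ih}$ are all independent. Probabilities include the draw of the $b_{ih}$.

Given these weights, every edge of each network touches a hub. Node $h$ is a hub in the classes $S_h=\{k:(B_h)_{kk}>0\}$ and is isolated in the others. The diagonal of $B_h$ gives its strengths, and the other entries give the similarity of its edges across classes.

*Exact recovery* means that (1) has a solution, and that in every solution all $Z^{(k)}$ are diagonal and $V_j^{(k)}\neq0$ precisely when $j\in H$ and $k\in S_j$.

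The *one-hub model* has $H=\{h\}$, $S_h=S$, $1\le m=|S|<K$, and $(B_h)_{kk}=\beta$ for $k\in S$. We write

$$
n_0=2\sqrt{p\log p}/\beta .
$$

### A penalty on whole hub profiles

As a replacement for (2), we propose

$$
\Omega^\star(v)=\sqrt p\,\|v\|_*+\sqrt{\log p}\,\|v\|_F+(\log p)^{1/4}\sum_k\|v^{(k)}\|_2, \tag{4}
$$

where $\|\cdot\|_*$ is the nuclear norm. Sharing information through this norm is an established idea in multitask learning [15]. Here it is applied to each node separately. Problem (1) remains convex, and (4) requires no knowledge of the $B_h$ or $S_h$.

## Results

### Class-specific hubs force overfitting

The first result allows arbitrary edges and does not use model (3).

**Theorem 1.** *Fix $\alpha,\varepsilon,M>0$. Suppose that $p^\alpha\le n\le p^{1-\alpha}$ and that the true correlation matrices have operator norm at most $M$. There is $c>0$ such that the following holds with probability tending to one, simultaneously for all tuning parameters with*

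$$
\lambda_3\le c\sqrt{n\log p},\qquad \lambda_5\ge p^{-c}\sqrt n .
$$

*If an EDOHA solution reports $j$ as class-specific, then in some class its fitted covariance $\hat\Sigma^{(k)}=(\hat\Theta^{(k)})^{-1}$ satisfies*

$$
\sum_{i\ne j}(\hat\Sigma^{(k)}_{ij})^2\ge p^{1-\varepsilon}/n .
$$

S2 Text contains the proof. The true value of this sum is at most $M^2$, while the raw sample correlations give about $p/n$. In this tuning range, a fit with bounded covariance spectrum can therefore report only common hubs.

### The exact effect of the fusion weight

For $w$ in the probability simplex of $\mathbb R^K$, put $N(w)=\sum_{k<l}(w_k^2+w_l^2)^{1/2}$. With $\eta_0=1-1/\sqrt2$, define

$$
\Phi(\vartheta)=\max\Big\{\eta_0(K+\sqrt2\,m)\vartheta,\ \ \max_w\big[\|w\|_2+\vartheta\big(K-1-\eta_0(m-1)-N(w)\big)\big]\Big\}.
$$

**Theorem 2.** *Consider the one-hub model with $n=o(p)$ and deterministic tuning parameters with $\lambda_3=0$. Put $\vartheta=\lambda_5\sqrt{p/(2\pi n\log p)}$ and fix $\varepsilon>0$.*

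*a) If $n\ge(1+\varepsilon)\Phi(\vartheta)n_0$, there is a $\lambda_4$ for which exact recovery has probability tending to one. Any $\lambda_2$ and any $\lambda_1\ge C\sqrt{n\log p}$ may be used, for a large enough constant $C$.*

*b) If $n\le(1-\varepsilon)\Phi(\vartheta)n_0$, exact recovery has probability tending to zero for every choice of $\lambda_1,\lambda_2,\lambda_4$.*

S5 Text contains the proof. Since $\Phi(0)=1$, the threshold for separate fits is $n_0$. For $\vartheta\ge\sqrt2/m$, the bound $N(w)\ge(K-1)/\sqrt2$ shows that the first term of $\Phi$ dominates. The threshold is then

$$
\Phi(\vartheta)n_0=\frac{(\sqrt2-1)(K+\sqrt2\,m)}{\sqrt\pi}\cdot\frac{\lambda_5}{\sqrt n}\cdot\frac p\beta .
$$

**Remark 1.** *A useful fusion weight is at most of order $\sqrt{n\log p/p}$, which is smaller than the usual lasso scale by a factor $\sqrt p$. Moreover, $\Phi$ does not involve the off-diagonal entries of $B_h$. The threshold is the same whether the hub's edges are identical or independent across its classes.*

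### The largest possible gain

**Theorem 3.** *Consider the one-hub model with any deterministic sequence of the five tuning parameters.*

*a) Fix $\varepsilon>0$. Exact recovery has probability tending to zero if*

$$
n\le(1-\varepsilon)\,n_0\Big/\Big(1+\frac{m-1}{K+\sqrt2\,m}\Big).
$$

*b) Suppose that $\sqrt{p\log p}=O(n)$, $n=o(p)$, $\lambda_3=O(\sqrt n)$ and $\liminf\lambda_5/\sqrt n>0$. With probability tending to one, every solution that has diagonal $Z^{(k)}$ and has $h$ as its only hub reports $h$ in all $K$ classes.*

S6 Text contains the proof. By a union bound, part a) also covers data-driven selection, for example by BIC, from a deterministic grid of bounded size.

**Corollary 1.** *In the one-hub model, deterministically tuned EDOHA improves on the threshold $n_0$ by a factor less than $\sqrt2$. The supremum of this factor over $m<K$ is $\sqrt2$.*

Indeed, $(m-1)/(K+\sqrt2m)<1/(1+\sqrt2)=\sqrt2-1$. For the converse, take $m=K-1$ and $\vartheta=1/(K-1)$. The inequality $N(w)\ge\sum_{k<l}(w_k^2+w_l^2)/\|w\|_2=(K-1)\|w\|_2$ gives

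$$
\Phi(\vartheta)=\frac{1+(K-2)/\sqrt2}{K-1}.
$$

This matches Theorem 3a) and tends to $1/\sqrt2$ as $K\to\infty$.

### An optimal convex estimator

**Theorem 4.** *In model (3), fix $\varepsilon\in(0,1)$ and put*

$$
n^\star=\frac{2\sqrt{p\log p}}{\min_{h\in H}\|B_h\|_F}.
$$

*a) If $n\le(1-\varepsilon)n^\star$, every estimator recovers $H$ with probability tending to zero, even when the $B_h$ are known.*

*b) If $(1+\varepsilon)n^\star\le n=O(n^\star)$, then (1) with penalty (4) achieves exact recovery with probability tending to one. Any $\lambda_2$ and any $\lambda_1\ge C\sqrt{n\log p}$ may be used, for a large enough constant $C$.*

S7 Text contains the proof. Part b) handles common and class-specific hubs together, and larger samples can be reduced to its range by subsampling. Table 1 compares the results.

**Table 1.** Sample size thresholds in the one-hub model.

| Method | Identical edges in $m$ classes | Independent edges |
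|---|---|---|
| Separate fits | $n_0$ | $n_0$ |
| EDOHA, best deterministic tuning | above $n_0/\sqrt2$ | above $n_0/\sqrt2$ |
| EDOHA, $\lambda_3=O(\sqrt n)$, $\lambda_5\asymp\sqrt n$ | fails for all $n=o(p)$ | fails for all $n=o(p)$ |
| Penalty (4), and information limit | $n_0/m$ | $n_0/\sqrt m$ |

## Discussion

When individual edges lie below the noise level, a fitted hub column is nearly a multiple of a noise vector. Columns from different classes are then nearly independent, so their $\ell_1$ distance depends only on their lengths. The fused penalty reduces to $N(w)$, a group penalty on hub strengths. It favors equal strengths across classes and ignores agreement between edges. The nuclear norm uses the inner products between columns, which is where that agreement accumulates.

The results are asymptotic and assume standardized features, equal class sizes and fixed $K$. Theorems 2–4 assume that there are no edges between non-hubs, and Theorems 2 and 3 concern a hub that is absent from at least one class. They do not contradict the simulations in [5], which use a different model and $p\le300$. We have not studied (4) in finite samples. Sharp constants in the presence of a nontrivial elementary network remain open.

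## Supporting information

### S1 Text. Notation and optimality conditions.

Write $q=p-1$, $\ell=\sqrt{\log p}$ and $\xi\sim N(0,I_K)$. "W.h.p." means with probability tending to one. Let $Y_j=\sqrt nR_j$, with rows $y_{ij}\in\mathbb R^K$. For a fit, put

$$
v_j=-V_j,\qquad E_j=Y_j-\sqrt n\,\hat\Sigma_j .
$$

Every solution of (1) satisfies

$$
\hat\Sigma^{(k)}_{jj}=1,\qquad E_j\in\partial\Omega(v_j)\qquad\text{for all }j,k. \tag{5}
$$

Conversely, a fit with diagonal $Z^{(k)}$ is a solution if (5) holds and every entry of every $\sqrt nE_j$ has absolute value at most $\lambda_1$.

We use the primal-dual witness method [16] with the following *slack principle*. Suppose a candidate remains optimal after we subtract from the objective a nonnegative term that vanishes at the candidate. Then that term vanishes at every solution of the original problem.

For a matrix $E$ with $q$ rows, let $W(E)$ be the 2-Wasserstein distance between the empirical law of its rows and the standard normal law. We use three standard facts.

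- $|W(E)-W(E')|\le\|E-E'\|_F/\sqrt q$.
- Some row permutation of $E'$ lies within $\sqrt q\,(W(E)+W(E'))$ of $E$ in Frobenius norm.
- If $W(E)\to0$, row averages of almost everywhere continuous functions of at most quadratic growth converge to their Gaussian expectations. The functions may depend on convergent parameters, provided they are jointly continuous at almost every limit point.

### S2 Text. The proof of Theorem 1.

**Lemma 1.** *Let $p^\alpha\le n\le p$, and let the true correlation matrices $\Sigma^{(k)}$ have operator norm at most $M$. For some $c_1>0$, w.h.p.*

$$
\max_jW(Y_j)\le C\big(p^{-c_1}+\sqrt{n/p}\big),\qquad \max|y_{ij}^{(k)}|\le C\Big(\ell+\sqrt n\max_{k,\,i\ne j}|\Sigma^{(k)}_{ij}|\Big).
$$

*Proof.* In each class, regression on $X_j$ gives

$$
y_{ij}=\frac{\sqrt n}{\|X_i\|}\big(\Sigma_{ij}\|X_j\|+\zeta_{ij}\big).
$$

The vector $(\zeta_{ij})_{i\ne j}$ is centered Gaussian, with covariance at most $MI$ and variances $1-\Sigma_{ij}^2$. Let $\Xi_j$ collect these $K$ independent vectors. W.h.p. all $|\zeta_{ij}|\le C\ell$ and all $\|X_i\|=\sqrt n+O(\ell)$, which gives the second claim. Since $\sum_i\Sigma_{ij}^2\le M^2$, we also have $\|Y_j-\Xi_j\|_F\le C(\sqrt n+\ell^2\sqrt{p/n})$.

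It remains to bound $W(\Xi_j)$. For a 1-Lipschitz $f$, the row average of $f$ over $\Xi_j$ has mean $\mathbb Ef(\xi)+O(1/p)$. By Gaussian concentration [17], it deviates from this mean by more than $t$ with probability at most $2e^{-qt^2/(2M)}$.

The 1-Lipschitz functions on $[-C\ell,C\ell]^K$ that vanish at zero have a uniform $t$-net of log-cardinality $O((\ell/t)^K)$ [18]. Extend them to $\mathbb R^K$ by projection onto the cube, take $t=p^{-1/(K+3)}$, and apply a union bound over the net and over $j$. W.h.p., the empirical row law of each $\Xi_j$ is within $O(t)$ of the law of the projected $\xi$ in 1-Wasserstein distance. The cube has diameter $O(\ell)$, so $W(\Xi_j)=O(\sqrt{\ell t})$ for $C$ large. ∎

**Lemma 2.** *Let $E\in\partial\Omega(v)$, where $v$ has both a zero column and a nonzero column. With $\gamma_0=\min(\gamma,1)$,*

$$
W(E)\ge c_K\,\gamma_0^{K+2}e^{-K(a+2)^2/2},
$$

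*where $c_K>0$ depends only on $K$.*

*Proof.* Let $\mathcal P\subset\mathbb R^K$ be the subdifferential at zero of $a\|z\|_1+\gamma\sum_{k<l}|z_k-z_l|$. For $w$ in the simplex, define the 1-Lipschitz function $d_w$ by

$$
d_w(z)^2=\min_{\pi\in\mathcal P}\sum_kw_k(z_k-\pi_k)^2 .
$$

Write $E_i=U_i+\pi_i$, where $\pi_i$ maximizes $\langle v_i,\cdot\rangle$ over $\mathcal P$ and $U^{(k)}\in L\,\partial\|v^{(k)}\|_2$. Choose $w_k\propto\|v^{(k)}\|_2$, and let $\bar w$ be uniform. The vector $(w_kU_i^{(k)})_k$ is a nonnegative multiple of $v_i$, so $\pi_i$ attains the minimum in $d_w(E_i)$. Consequently

$$
\sum_id_w(E_i)^2=L^2\ge\sum_id_{\bar w}(E_i)^2 .
$$

Both $d_w(\xi)$ and $d_{\bar w}(\xi)$ have second moment at most one. It follows that

$$
\mathbb Ed_{\bar w}(\xi)^2-\mathbb Ed_w(\xi)^2\le4W(E). \tag{6}
$$

Let $r(z)$ be the residual of the Euclidean projection of $z$ onto $\mathcal P$, and put $f(z)^2=\sum_kw_kr_k(z)^2$. Then $f$ is 1-Lipschitz and $f\ge d_w$. Permutation symmetry of $\mathcal P$ gives $\mathbb Ef(\xi)^2=\mathbb Ed_{\bar w}(\xi)^2$.

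We may assume $w_K=0$. Consider $z_0=(a+\gamma_0)\mathbf 1$. Its projection is $a\mathbf 1$, because $a\mathbf 1\in\mathcal P$ and $\langle\mathbf 1,\pi\rangle\le Ka$ on $\mathcal P$. Thus $f(z_0)=\gamma_0$. On the other hand, $d_w(z_0)=0$, since

$$
(a+\gamma_0,\dots,a+\gamma_0,\ a-(K-1)\gamma_0)\in\mathcal P .
$$

Hence $f^2-d_w^2\ge\gamma_0^2/2$ on the ball of radius $\gamma_0/4$ about $z_0$. This ball lies within $\sqrt K(a+2)$ of the origin. Integrating over it and using (6) proves the lemma. ∎

To prove Theorem 1, fix $0<c_2<\min(c_1,\alpha/2,\varepsilon/2)$. If $c$ is small enough, Lemma 2 and (5) give $W(E_j)\ge p^{-c_2}$ at every node reported as class-specific. Lemma 1 gives $W(Y_j)=o(p^{-c_2})$. Therefore $\sqrt{n/q}\,\|\hat\Sigma_j\|_F\ge p^{-c_2}/2$, which implies the claim. ∎

### S3 Text. Estimates for random hubs.

In model (3), assume

$$
\sqrt{p\log p}=O(n),\qquad n=o(p). \tag{7}
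$$

W.h.p. the true correlation matrices have bounded norm and off-diagonal entries $O(\ell/\sqrt p)$. Lemma 1 then gives, w.h.p.,

$$
\max_jW(Y_j)\to0,\qquad\max|y_{ij}^{(k)}|=O(\ell). \tag{8}
$$

For bounded $a$, let $\psi(y)=\operatorname{sign}(y)(|y|-a)_+$, applied entrywise. Put

$$
Q=\mathbb P(|\xi_1|>a),\qquad\sigma^2=\mathbb E\psi(\xi_1)^2,\qquad\Lambda=\frac\ell\sigma\sqrt{\tfrac12\operatorname{Var}\big(\psi(\xi_1)^2\big)}.
$$

**Lemma 3.** *Assume (7), and let $a$ be bounded.*

*a) For $h\in H$, we have $Y_h^TY_h=pI+nB_h+O_P(\sqrt p)$ and*

$$
\|\psi(Y_h^{(k)})\|=\sigma\sqrt p+(1+o_P(1))\frac{Qn(B_h)_{kk}}{2\sigma\sqrt p}+O_P(1).
$$

*b) W.h.p., $\max_{j\notin H}\|Y_j^TY_j-pI\|_F\le2\sqrt p\,(\ell+C)$.*

*c) For any deterministic sequence $w$ in the simplex,*

$$
\max_{j\notin H}\sum_kw_k\|\psi(Y_j^{(k)})\|\ge\sigma\sqrt p+(1-o_P(1))\Lambda\|w\|_2 .
$$

*Proof.* For $i\notin H\cup\{j\}$, define

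$$
z_{ij}^{(k)}=\langle G_i^{(k)},u_j^{(k)}\rangle+\mathbf 1\{j\in H\}\,b_{ij}^{(k)}\|X_j^{(k)}\| .
$$

Given the features in $H\cup\{j\}$, the vectors $z_{ij}$ are independent and identically distributed. Their law is $N(0,I)$ for $j\notin H$. For $j\in H$ it is $N(0,I+\Gamma_j)$, where

$$
(\Gamma_j)_{kl}=(B_j)_{kl}\|X_j^{(k)}\|\|X_j^{(l)}\|/p .
$$

Let $f$ be a function for which $f(0)$, $\nabla f(0)$ and the Lipschitz constant of $\nabla f$ are bounded. We claim that

$$
\max_j\Big|\sum_{i\ne j}f(y_{ij})-\sum_{i\notin H\cup\{j\}}f(z_{ij})\Big|=o_P(\sqrt p). \tag{9}
$$

The rows $i\in H$ contribute $O(\ell^2)$. For the other rows, condition on the features in $H\cup\{j\}$. We may assume that $\|X_h\|^2\le2n$ for all hubs and that $|\langle X_h,u_j\rangle|\le C\ell$ for $h\ne j$, since these bounds hold for all $j$ w.h.p.

In each class, $\langle X_i,u_j\rangle=z_{ij}+e_{ij}$, where $e_{ij}=\sum_{h\ne j}b_{ih}\langle X_h,u_j\rangle$. This term is centered Gaussian, is independent of $z_{ij}$, and has variance $O(\ell^2/p)$.

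Next split $X_i$ along the span of the conditioned features and its orthogonal complement. The first component has bounded moments. The squared norm $\chi_i^2$ of the second is chi-squared with $n-O(1)$ degrees of freedom, and is independent of $(z_{ij},e_{ij})$. Thus, in every fixed moment norm,

$$
\sqrt n/\|X_i\|=1+\theta_i+O(1/n),\qquad\theta_i=(\mathbb E\chi_i^2-\chi_i^2)/(2n).
$$

Taylor's formula gives, in the same sense,

$$
f(y_{ij})-f(z_{ij})=\sum_k\partial_kf(z_{ij})\big(e_{ij}^{(k)}+\theta_i^{(k)}z_{ij}^{(k)}\big)+O(1/n+\ell^2/p).
$$

The leading term has mean zero. The sum over $i$ therefore has mean $O(p/n+\ell^2)=o(\sqrt p)$. By independence over $i$, its eighth central moment is $O((p/n+\ell^2)^4)=O(p^2)$. A deviation of $p^{2/5}$ has probability $O(p^{-6/5})$, and a union bound proves (9).

For a), apply (9) and Chebyshev's inequality. Use $p\Gamma_h=nB_h+O_P(\sqrt n)$, together with $\mathbb E\psi(\sqrt{1+t}\,\xi_1)^2=\sigma^2+(Q+o(1))t$ as $t\to0$.

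For b), let $A$ be symmetric with $\|A\|_F=1$. The Gaussian chaos inequality [17] gives

$$
\mathbb P\Big(\sum_i(z_{ij}^TAz_{ij}-\operatorname{tr}A)>2\sqrt{pt}+2t\Big)\le e^{-t}.
$$

Take $t=(\ell+1)^2$. Apply a union bound over $j$ and over a $(1/\ell)$-net of such matrices, which has size $\ell^{O(1)}$. Then apply (9) to the functions $z_kz_l$.

For c), let $f(z)=\sum_kw_k(\psi(z_k)^2-\sigma^2)$ and $\varsigma^2=\operatorname{Var}f(\xi)$. Choose a set $J$ of $\lfloor p/\ell^2\rfloor$ non-hubs. By Bernstein's inequality, the rows $i\in J$ contribute $O(\sqrt p)$ to $\sum_if(z_{ij})$, uniformly over $j\in J$ w.h.p.

Condition on the features in $H\cup J$, fix $\varepsilon\in(0,1)$, and consider the events

$$
\mathcal A_j=\Big\{\sum_{i\notin H\cup J}f(z_{ij})\ge(1-\varepsilon)\varsigma\ell\sqrt{2p}\Big\},\qquad j\in J .
$$

The summands have a uniformly bounded exponential moment, and their variance is bounded away from zero. The moderate deviation principle [19] gives $\pi:=\mathbb P(\mathcal A_j)=p^{-(1-\varepsilon)^2+o(1)}$.

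Two such events depend on standard Gaussian arrays whose coordinate pairs are independent, with correlations of absolute value at most $\varrho=O(\ell/\sqrt n)$. For such arrays, Nelson's hypercontractive inequality [20] gives

$$
\mathbb P(\mathcal A_j\cap\mathcal A_{j'})\le\pi^{2/(1+\varrho)}=(1+o(1))\pi^2 .
$$

Since $|J|\pi\to\infty$, Chebyshev's inequality shows that some $\mathcal A_j$ occurs w.h.p. Finally, (9) and Bernstein's inequality give $\|\psi(Y_j^{(k)})\|^2=p\sigma^2+O(\ell\sqrt p)$ uniformly over non-hubs. Expanding the square roots proves c). ∎

### S4 Text. Fits with one hub.

In S4–S6 Text we work in the one-hub model. Theorem 4a), proved independently below, rules out recovery when $n\le n^\star/2$. Also $\Phi\ge1/\sqrt2$, as one sees by taking $w$ to be a vertex. We may therefore assume (7). We work on events of probability tending to one on which the estimates of S3 Text hold, and we pass to subsequences along which $a$ and $\gamma$ converge in $[0,\infty]$.

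A *star fit* minimizes (1) subject to three restrictions: all $Z^{(k)}$ are diagonal, only $V_h$ may be nonzero, and its nonzero columns lie in a given set of allowed classes. It exists because $|R_{ih}^{(k)}|<1$ almost surely.

Put $v=v_h$ and $\rho=\hat\Sigma_h$. Inverting a star precision matrix whose inverse has unit diagonal gives, in each class,

$$
v_i=\rho_i/(1-\rho_i^2),\qquad\hat\Sigma_{ii'}=\rho_i\rho_{i'}\quad(i\ne i',\ i,i'\ne h).
$$

For $d$ supported on the allowed classes, optimality gives

$$
\langle E_h,d\rangle\le\Omega(v+d)-\Omega(v). \tag{10}
$$

Deleting row $i$ cannot increase $\Omega$, so $\sqrt n\langle\rho_i,v_i\rangle\le\langle y_{ih},v_i\rangle$. Considering the largest entry of the row gives $\sqrt n\|\rho_i\|_\infty\le K\|y_{ih}\|_\infty=O(\ell)$. In particular, all entries of all $E_j$ are $O(\ell)$.

Taking $d=-v$ in (10) gives $\sqrt n\langle\rho,v\rangle\le\langle Y_h,v\rangle-\Omega(v)$. Hence

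$$
\sqrt n\|\rho\|_F\le2\delta,\qquad\delta:=\sup_{\|d\|_F\le1}\big[\langle Y_h,d\rangle-\Omega(d)\big]\le\sqrt K\max_k\big(\|\psi(Y_h^{(k)})\|-L\big)_+ . \tag{11}
$$

The formula for $\hat\Sigma_{ii'}$ now shows, uniformly over $j\neq h$, that

$$
E_j=Y_j+(\text{one row of size }O(\ell))+(\text{a matrix of Frobenius norm }O(\ell\delta/\sqrt n)). \tag{12}
$$

**Lemma 4.** *Let $a$ be bounded and $\gamma$ be bounded away from zero. If a nonzero star fit solves the unrestricted problem, then all $K$ columns of $v$ are nonzero for large $p$.*

*Proof.* Since $\delta=O(\sqrt p)$, (12) gives $W(E_j)\to0$ for $j\ne h$. By (5), $E_j$ lies in $\partial\Omega(0)$, a set invariant under row permutations. Thus $Y_h$ is within $o(\sqrt p)$ of this set, and so $\delta=o(\sqrt p)$. By (11), $W(E_h)\to0$. Lemma 2 finishes the proof. ∎

Now let $a$ be bounded and $\gamma\to0$. Put $\psi_k=\psi(Y_h^{(k)})$ and

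$$
\mu=\mathbb E|\psi(\xi_1)|,\quad\eta=1-\frac{\mathbb E|\psi(\xi_1)-\psi(\xi_2)|}{2\mu},\quad g=\frac{\gamma\mu\sqrt p}\sigma,\quad s=\frac{Qn\beta}{2\sigma\sqrt p},\quad x=\sigma\sqrt p-L .
$$

By Lemma 3a), $\|\psi_k\|-L=x+s\mathbf 1\{k\in S\}+o(s)$.

**Lemma 5.** *We have $\eta\le\eta_0Q$, with equality at $a=0$. Moreover, $\eta$ is bounded away from zero for bounded $a$.*

*Proof.* Sign symmetry gives $\mathbb E|\psi(\xi_1)-\psi(\xi_2)|=\mathbb E\max(|\psi(\xi_1)|,|\psi(\xi_2)|)$. Therefore

$$
\eta=\tfrac12Q\,\mathbb E\min(\tau_a,\tau_a'),
$$

where $\tau_a,\tau_a'$ are independent copies of $|\xi_1|-a$, conditioned to be positive and rescaled to mean one. This is positive and continuous in $a$. At $a=0$, the identity $\mathbb E|\xi_1-\xi_2|=\sqrt2\mu$ gives $\eta=\eta_0$.

For $a>0$ we use the crossing argument of Karlin and Novikoff [21]. The density of $\tau_a$ is $f_a(t)\propto\exp(-a\nu_at-\nu_a^2t^2/2)$, where $\nu_a$ is the mean before rescaling. Tilting by $e^{-at}$ lowers the mean, so $\nu_a<\nu_0$. Thus $\log(f_a/f_0)$ is a convex quadratic, and $f_a\le f_0$ exactly on a bounded interval.

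The two densities have equal mass and equal mean. Subtracting from a concave function $\phi$ its chord over this interval shows that $\mathbb E\phi(\tau_a)\le\mathbb E\phi(\tau_0)$. Apply this to each argument of the minimum. ∎

**Lemma 6.** *Let $T$ be the set of nonzero columns of a star fit. If $T\ne\emptyset$, then*

$$
\max_{k\in T}\|\psi_k\|-L\ge g\,[K-1-\eta(|T|-1)]-o(g). \tag{13}
$$

*If $T'$ is a nonempty set of allowed classes disjoint from $T$, then*

$$
\min_{k\in T'}\|\psi_k\|-L\le g\,[K-1-\eta(|T'|-1)-Q|T|]+o(g). \tag{14}
$$

*Proof.* For $k\in T$, put

$$
t_k=\sum_{l\in T}\operatorname{sign}(\psi_k-\psi_l)+(K-|T|)\operatorname{sign}\psi_k .
$$

Then $\sum_{k<l}\|v^{(k)}-v^{(l)}\|_1\ge\sum_{k\in T}\langle t_k,v^{(k)}\rangle$. Since $\langle Y_h,v\rangle\ge\Omega(v)$ and $|y-\psi(y)|\le a$, we obtain

$$
\sum_{k\in T}\langle\psi_k-\gamma t_k,v^{(k)}\rangle\ge L\sum_{k\in T}\|v^{(k)}\| .
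$$

Hence $\|\psi_k-\gamma t_k\|\ge L$ for some $k\in T$. By (8), $\langle\psi_k,t_k\rangle=p\mu[K-1-\eta(|T|-1)]+o(p)$. Expanding the norm, with error $O(\gamma^2\sqrt p)=o(g)$, proves (13).

For $l\in T$, the optimality condition shows that each entry of $Y_h^{(l)}$ is within $a'=a+(K-1)\gamma$ of the corresponding entry of $\sqrt n\rho^{(l)}+Lv^{(l)}/\|v^{(l)}\|$. Consequently

$$
|y_{ih}^{(l)}|>a'\quad\Longrightarrow\quad\operatorname{sign}v_i^{(l)}=\operatorname{sign}y_{ih}^{(l)} . \tag{15}
$$

Apply (10) to small multiples of the direction with columns $d^{(k)}=\psi_k/\|\psi_k\|$ for $k\in T'$ and zero otherwise. This bounds $\sum_{k\in T'}(\|\psi_k\|-L)$ by the directional derivative of the fusion term. By (8), up to $o(g)$, the pairs of classes contribute as follows.

- A pair inside $T'$ contributes $2(1-\eta)g$.
- A pair with $k\in T'$ and $l\notin T\cup T'$ contributes $g$.
- A pair with $k\in T'$ and $l\in T$ contributes at most $(1-Q)g$.

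For the last case, rows with $|y_{ih}^{(l)}|\le a'$ contribute at most $\gamma|d_i^{(k)}|$ each. By (15), the other rows contribute $-\gamma\operatorname{sign}(y_{ih}^{(l)})d_i^{(k)}$, and these terms sum to $o(g)$. Summing over pairs and dividing by $|T'|$ gives (14). ∎

Define $N_a(w)=\mu^{-1}\sum_{k<l}\mathbb E|w_k\psi(\xi_k)-w_l\psi(\xi_l)|$. Then $N_0=N$, and $N_a=K-1$ at the vertices of the simplex.

**Lemma 7.** *Suppose that $a$ is bounded and that exact recovery has probability bounded away from zero. Then $\gamma\to0$, and for every deterministic sequence $w$ in the simplex,*

$$
(1+o(1))s\ge\eta(K+\sqrt2\,m)g, \tag{16}
$$

$$
(1+o(1))s\ge\Lambda\|w\|_2+g\,[K-1-\eta(m-1)-N_a(w)]. \tag{17}
$$

*Proof.* Under exact recovery, a solution is a star fit with all classes allowed and $T=S$. Lemma 4 gives $\gamma\to0$. Lemma 6 with $T'=S^c$ gives, up to $o(s+g)$,

$$
x+s\ge g[K-1-\eta(m-1)],\qquad x\le g[K-1-\eta(K-m-1)-Qm]. \tag{18}
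$$

Subtracting and using $Q\ge(2+\sqrt2)\eta$ yields $g=O(s)$ and (16). Then (11) and (18) give $\delta=O(s)$.

Take the node $j$ supplied by Lemma 3c), and set $d^{(k)}=w_k\psi(Y_j^{(k)})/\|\psi(Y_j^{(k)})\|$. The entries of $d$ are $O(\ell/\sqrt p)$, so (12) gives $\langle E_j-Y_j,d\rangle=o(s)$. The inequality $\langle E_j,d\rangle\le\Omega(d)$ therefore becomes

$$
x+\Lambda\|w\|_2\le gN_a(w)+o(s).
$$

Together with the first inequality of (18), this proves (17). ∎

### S5 Text. The proof of Theorem 2.

For $a=0$ we have $Q=\sigma=1$, $\eta=\eta_0$, $\Lambda=\ell$, $g=\vartheta\ell$ and $s=\ell n/n_0$. Lemma 7, applied with a maximizing $w$, proves part b).

For part a), the hypothesis gives $g=O(s)$ and hence $\gamma=O(n/p)\to0$. Put

$$
C_0=K-1-\eta_0(m-1),\qquad\kappa=(s-\ell\Phi(\vartheta))/2 ,
$$

so that $\kappa$ is of order $s$. Choose $L=\sqrt p-x$ with $x=gC_0-s+\kappa$. The definition of $\Phi$ gives

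$$
x+\kappa\le g(K-m-1)/\sqrt2,\qquad x+\kappa\le gN(w)-\ell\|w\|_2\quad\text{for all }w. \tag{19}
$$

We first reduce the fused penalty to $N$. Suppose $W(E)\to0$, and let $d$ have column norms $w_k$ summing to one. We claim that, uniformly in $d$,

$$
\langle E,d\rangle-\Omega(d)\le\sum_kw_k\|E^{(k)}\|-L-gN(w)+o(g). \tag{20}
$$

For $d_0^{(k)}=w_kE^{(k)}/\|E^{(k)}\|$, this holds with equality by convergence of row averages. For general $d$, let $r_k=\|d^{(k)}-d_0^{(k)}\|$. Passing from $d_0$ to $d$ lowers the inner product by at least $\sum_k\|E^{(k)}\|r_k^2/2$. It lowers the fusion term by at most $\gamma K\sqrt p\sum_kr_k$. The net gain is at most $O(\gamma^2\sqrt p)=o(g)$, which proves (20). The same argument applies to any subset of the classes.

Now take the star fit with allowed set $S$. By (11), $\delta=O(s)$.

*All classes in $S$ are selected.* Otherwise (14) with $T'=S\setminus T$ gives $x+s\le gC_0+o(s)$, contrary to the choice of $x$.

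*Non-hubs satisfy (5) strictly.* For $j\neq h$, (12) and Lemma 3b) give $W(E_j)\to0$ and

$$
\sum_kw_k\|E_j^{(k)}\|\le\sqrt p+\ell\|w\|_2+o(s),
$$

uniformly in $j$. By (19), the right side of (20) is at most $-\kappa/2$.

*The classes outside $S$ satisfy (5) strictly.* In the restricted problem, the fusion terms between $S$ and $S^c$ equal $\gamma(K-m)\sum_{l\in S}\|v^{(l)}\|_1$. Let $t_l\in\partial\|v^{(l)}\|_1$ be the subgradients in its optimality condition. Use $(t_l,-t_l)$ as the subgradient for each pair $l\in S$, $k\notin S$.

It remains to show that the matrix with columns

$$
E'^{(k)}=Y_h^{(k)}+\gamma\sum_{l\in S}t_l,\qquad k\notin S,
$$

is a subgradient at zero of (2) on the classes $S^c$. By (8) and (15), $\langle Y_h^{(k)},t_l\rangle=o(p)$. Hence $\|E'^{(k)}\|=\sqrt p+o(s)$ and $W(E')\to0$. On these $K-m$ classes, $N(w)\ge(K-m-1)/\sqrt2$. Thus (19) again bounds the right side of (20) by $-\kappa/2$.

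All residual entries are $O(\ell)$, so the star fit solves (1). It remains a solution if $\lambda_1$ is halved and $L$ is lowered by $\kappa/2$ on every pair $(j,k)\notin\{h\}\times S$. By the slack principle, every solution is a star fit with allowed set $S$, and so selects exactly $S$. ∎

### S6 Text. The proof of Theorem 3.

Part b) is Lemma 4. For part a), suppose that exact recovery has probability bounded away from zero along a subsequence.

*Case 1: $a$ is bounded.* Apply (17) at a vertex and then use (16):

$$
\Lambda\le\Big(1+\frac{m-1}{K+\sqrt2\,m}+o(1)\Big)s .
$$

Gaussian integration by parts gives $\operatorname{Cov}(\psi(\xi_1)^2,\xi_1^2)=2Q$. By the Cauchy–Schwarz inequality, $Q^2\le\frac12\operatorname{Var}(\psi(\xi_1)^2)$. Thus $s/\Lambda\le n/n_0$, contradicting the hypothesis on $n$.

*Case 2: $a\to\infty$.* Let $F_j$ be the minimum of (1) over stars centered at $j$, with all classes allowed. On such stars the objective is

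$$
n\sum_k[\operatorname{tr}\Theta^{(k)}-\log\det\Theta^{(k)}]+2\sqrt n\,[\Omega(v_j)-\langle Y_j,v_j\rangle].
$$

Deleting row $i$ of $v_j$ cannot lower a determinant. If $\|y_{ij}\|_\infty\le a$, it cannot raise the last bracket either. Hence $F_j$ depends only on the rows with $\|y_{ij}\|_\infty>a$.

Fix a set $J$ of $\lceil p^{1/4}\rceil$ non-hubs. Exact recovery implies the event $\mathcal A=\{F_h<F_j\text{ for all }j\in J\}$. Let $\mathbb P_0$ be the law with no hub. By symmetry, $\mathbb P_0(\mathcal A)\le1/|J|$.

Condition on the features in $J\cup\{h\}$. Let $\Pi_k$ project onto the span of the $X_j^{(k)}$, $j\in J$. For each remaining $i$, put $\mathcal C_i=\{\|y_{ih}\|_\infty>a\}$ and define two sigma-fields:

- $\mathcal G_i$ is generated by $(\|X_i^{(k)}\|,\Pi_kX_i^{(k)})_k$.
- $\mathcal O_i$ is generated by $\mathcal G_i$, $\mathbf 1_{\mathcal C_i}$ and $y_{ih}\mathbf 1_{\mathcal C_i}$.

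The event $\mathcal A$ is determined by the conditioned features and the $\mathcal O_i$. We show that these data have Kullback–Leibler divergence $o(\log p)$ from $\mathbb P_0$.

Given $X_h$, the other features are independent. The likelihood ratio $1+f$ of feature $i$ is that of $N(0,I+\Gamma_h)$ to $N(0,I)$, evaluated at $z=(\langle X_i^{(k)},u_h^{(k)}\rangle)_k$. Its divergence is at most $\|\Gamma_h\|_F^2/4$. The features in $J\cup\{h\}$ therefore contribute $O(|J|n^2/p^2)=o(1)$. In particular, $\pi_k=\|\Pi_ku_h^{(k)}\|^2$ tends to zero in probability under both laws, because its mean under $\mathbb P_0$ is $|J|/n$.

As $\Gamma_h\to0$, expansion of the density ratio gives

$$
f=\tfrac12(z^T\Gamma_hz-\operatorname{tr}\Gamma_h)+O(\|\Gamma_h\|_F^2)
$$

in $L^4(\mathbb P_0)$. Under $\mathbb P_0$, the coordinates $z_k$ are independent given $\mathcal G_i$. Their conditional means are $m_k=\langle X_i^{(k)},\Pi_ku_h^{(k)}\rangle\sim N(0,\pi_k)$. Their conditional second moments are

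$$
m_k^2+(1-\pi_k)\frac{\|(I-\Pi_k)X_i^{(k)}\|^2}{n-|J|}.
$$

Thus $\mathbb E_0[zz^T\mid\mathcal G_i]\to I$ in $L^2$ when the $\pi_k$ tend to zero. It follows that $\|\mathbb E_0[f\mid\mathcal G_i]\|_{L^2}=o_P(n/p)$.

Outside $\mathcal C_i$, we have

$$
\mathbb E_0[f\mid\mathcal O_i]=\mathbb E_0[f\mathbf 1_{\mathcal C_i^c}\mid\mathcal G_i]\big/\mathbb P_0(\mathcal C_i^c\mid\mathcal G_i).
$$

The event $\mathcal C_i\cup\{\mathbb P_0(\mathcal C_i\mid\mathcal G_i)>1/2\}$ belongs to $\mathcal O_i$ and has probability at most $3\mathbb P_0(\mathcal C_i)\le3K/a^2$. Splitting on this event and applying Hölder's inequality gives

$$
\|\mathbb E_0[f\mid\mathcal O_i]\|_{L^2}\le2\|\mathbb E_0[f\mid\mathcal G_i]\|_{L^2}+4\|f\|_{L^4}\mathbb P_0(\mathcal C_i)^{1/4}=o_P(n/p).
$$

The conditional divergence on $\mathcal O_i$ is at most the square of this quantity. It is also at most $\|\Gamma_h\|_F^2/4$, which is uniformly integrable after division by $n^2/p^2$. By the chain rule, the total divergence is $\mathrm{KL}=o(n^2/p)=o(\log p)$. The data processing inequality now gives

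$$
\mathbb P(\mathcal A)\le\frac{\mathrm{KL}+\log2}{\log|J|}\to0,
$$

a contradiction. ∎

### S7 Text. The proof of Theorem 4.

**Part a).** Extra samples can be discarded, so assume $n=\lfloor(1-\varepsilon)n^\star\rfloor$. Keep a hub that minimizes $\|B_h\|_F$. Reveal the other hubs and their weights, and subtract their contributions. One unknown hub remains among $p'=p-|H|+1$ nodes.

Let $\mathbb P_h$ be the law with this hub at $h$, and let $\mathcal L_h$ be its likelihood ratio against the law $\mathbb P_0$ with no hub. Given $X_h$, under $\mathbb P_h$, the variable $\log\mathcal L_h$ is a sum of $p'-1$ independent copies of

$$
\tfrac12\big[\xi^T\Gamma_h\xi-\log\det(I+\Gamma_h)\big].
$$

Its conditional mean is at most $p\|\Gamma_h\|_F^2/4=((1-\varepsilon)^2+o_P(1))\log p$, and its conditional variance is $O_P(\log p)$. Hence $\mathbb P_h(\mathcal L_h>p^{1-\varepsilon})\to0$. For every estimator $\hat h$,

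$$
\frac1{p'}\sum_h\mathbb P_h(\hat h=h)\le o(1)+\frac{p^{1-\varepsilon}}{p'}\sum_h\mathbb P_0(\hat h=h)\to0 .
$$

**Part b).** Put $\tau=\sqrt\ell$ and $A_h=nB_h/(2\sqrt p)$, so that $(1+\varepsilon)\ell\le\|A_h\|_F=O(\ell)$.

If $Y^TY=pI+2\sqrt pA$ with $\|A\|_F=O(\ell)$, the polar decomposition is $Y=U(\sqrt pI+A+o(1))$ with $U^TU=I$. In particular,

$$
\langle Y,d\rangle\le\sqrt p\|d\|_*+(\|A\|_F+o(1))\|d\|_F . \tag{21}
$$

Restrict the problem to diagonal $Z^{(k)}$ and to $V_j=0$ for $j\notin H$. A minimizer exists because every off-diagonal entry is penalized. Take any minimizer, and write $\Delta^{(k)}=\hat\Theta^{(k)}-I$ and $D=\max_k\|\Delta^{(k)}\|_F$.

*Step 1: the fit is small.* Comparison with the identity matrices gives

$$
\frac{nD^2}{2(1+D)}\le n\sum_k[\operatorname{tr}\Delta^{(k)}-\log\det(I+\Delta^{(k)})]\le2\sqrt n\sum_{h\in H}[\langle Y_h,v_h\rangle-\Omega^\star(v_h)].
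$$

Outside the rows in $H$, the entries of $v_h$ are entries of $-\Delta^{(k)}$. Deleting rows cannot increase the nuclear norm, so (21) and Lemma 3a) bound the contribution of these entries, net of the penalty, by $C\ell D$. The rows in $H$ enter the inner products only through the sums $V_{hh'}+V_{h'h}=\Delta_{hh'}$. By (8), they also contribute at most $C\ell D$. Hence $D=O(\ell/\sqrt n)$.

Splitting each $\Delta_{hh'}$ equally between its two hubs gives a feasible decomposition with $\sum_h\Omega^\star(V_h)=O(\sqrt pD)$. Since $\Omega^\star\ge\sqrt p\|\cdot\|_F$, optimality gives $\|v_h\|_F=O(D)$.

Now $\hat\Sigma^{(k)}=I-\Delta^{(k)}+O(D^2)$. Therefore $\tilde Y_j=E_j+\sqrt nv_j$ differs from $Y_j$ by at most $|H|$ rows of size $O(\ell)$ and a matrix of norm $o(1)$. It follows that

$$
\tilde Y_j^T\tilde Y_j=Y_j^TY_j+o(\sqrt p)
$$

uniformly in $j$, and that all residual entries are $O(\ell)$.

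*Step 2: there are no false hubs.* For $j\notin H$, we have $E_j=\tilde Y_j$. Lemma 3b) and (21) give

$$
\langle E_j,d\rangle\le\sqrt p\|d\|_*+(\ell+C)\|d\|_F\le\Omega^\star(d)-\frac\tau2\sum_k\|d^{(k)}\| .
$$

The restricted minimizer therefore solves the full problem. By the slack principle, every solution is a restricted minimizer. By (5), $\hat d=\sqrt nv_h$ is the minimizer of

$$
\tfrac12\|d\|_F^2-\langle\tilde Y_h,d\rangle+\Omega^\star(d). \tag{22}
$$

*Step 3: there are no false classes.* Fix $h$, and write $Y=\tilde Y_h$ and $S=S_h$. Subscripts $S$ and $S^c$ denote blocks of columns. Let $\Pi$ project onto the span of $Y_S$. By Lemma 3a),

$$
\|\Pi Y_{S^c}\|_F=O_P(1),\qquad\|(I-\Pi)Y_{S^c}\|_{\rm op}\le\sqrt p+O_P(1).
$$

Thus, for every $d$,

$$
\langle Y_{S^c},d_{S^c}\rangle\le\sqrt p\|(I-\Pi)d_{S^c}\|_*+O_P(1)\|d_{S^c}\|_F .
$$

Deleting off-diagonal blocks cannot increase the nuclear norm, so $\|d\|_*\ge\|\Pi d_S\|_*+\|(I-\Pi)d_{S^c}\|_*$. Replacing $d$ by $(\Pi d_S,0)$ therefore lowers (22) by at least $(\tau-O_P(1))\|d_{S^c}\|_F$. Since $\tau\to\infty$, we have $\hat d_{S^c}=0$ w.h.p.

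*Step 4: every true class is selected.* By Lemma 3a), $Y=U(\sqrt pI+A_h)+O_P(1)$ with $U^TU=I$. The proximal map of $\sqrt p\|\cdot\|_*+\ell\|\cdot\|_F$ sends $U(\sqrt pI+A_h)$ to

$$
d_0=(1-\ell/\|A_h\|_F)\,UA_h .
$$

Indeed, $U$ is a subgradient of the nuclear norm at $d_0$ because $A_h\succeq0$, and $UA_h/\|A_h\|_F$ is the gradient of the Frobenius norm there.

By its optimality condition, $\hat d$ is the image under the same map of a point within $\tau\sqrt K$ of $Y$. Proximal maps are nonexpansive, so $\|\hat d-d_0\|_F=O_P(\tau)=o_P(\ell)$. For $k\in S$, column $k$ of $d_0$ has norm at least $\varepsilon(A_h)_{kk}/(1+\varepsilon)$, which is of order $\ell$. Hence $\hat d^{(k)}\ne0$ w.h.p. ∎
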